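# Robust Joint-Action Learning at Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a large team can learn a robust policy from exponentially fewer samples than it needs to learn an optimal one. We extend the $\kappa$-operator of Klima et al. to $n$ agents with $A$ actions each, any of whom may fail or be taken over, and we assume no structure in rewards or transitions. Without interference, learning takes $A^n$ samples up to polynomial factors. Under failures, we prove that the sample complexity is governed by the largest code for the channel from intended to executed joint actions. For independent failures its exponent is exactly the Shannon capacity. Our main result concerns an all-knowing attacker who captures each agent with probability $\varkappa$ and moves last. The exponent is then strictly below $\ln A$ for every $0<\varkappa<1$. For rare attacks it is $(1-\varkappa)\ln A+\Theta(\varkappa^2)$, the capacity of the erasure channel plus a second-order term that cannot be removed. If the attacker may choose its victims, the saving disappears. None of our learners observes a failure or an attack.

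## 1 Introduction

Power grids, transport systems and communication networks are run by many controllers at once. Each is rarely faulty or compromised, but in a large system some of them nearly always are. A policy for such a system has to work when part of every joint action is chosen by someone else.

Klima, Bloembergen, Kaisers and Tuyls [12] showed how to prepare for such significant rare events without experiencing them. Their $\kappa$-operator writes a model of the loss of control into the temporal difference (TD) target. They study one and two agents, with at most one under attack, and name more simultaneous attacks and malfunctions as future work.

The obstacle is size. A joint-action learner for $n$ agents with $A$ actions each fills a table with $A^n$ entries per state. Without interference this is unavoidable, since a single untried joint action may be the only good one. Robustness seems to make matters worse, because the learner must now find the bad entries as well as the good ones.

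In this article we prove that robustness makes learning cheaper, and we quantify the gain. Write the number of samples needed as $e^{nE+o(n)}$.

1. If agents **fail** independently, $E$ is the Shannon capacity of the channel from an agent's intended action to its executed action. A finite form of this law holds for arbitrarily correlated failures (Theorem 3).
2. If each agent is **captured by an attacker** with probability $\varkappa$, the saving $\ln A-E$ is of order $\varkappa(1-\varkappa)$. For rare attacks, $E=(1-\varkappa)\ln A+\Theta(\varkappa^2)$ (Theorem 4). To first order, the team learns as cheaply as if the captured agents did not exist, although they change at every step and play a coordinated worst response.
3. If the attacker **selects** the $\varkappa n$ agents, with $\varkappa<1-1/A$, then $E=\ln A$ (Theorem 6).

Section 2 discusses related work and Section 3 fixes notation. Section 4 defines the operator for large teams and Section 5 contains the proofs. Section 6 evaluates the exponents, and Section 7 concludes.

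## 2 Related Work

Our question draws on robust reinforcement learning, multi-agent learning, bandits and information theory.

In **action-robust reinforcement learning**, the target that mixes the best and the worst action appears in Gaskett [8], Klima et al. [12] and Tessler et al. [19]. Liu et al. [15] give minimax optimal guarantees for one agent, with a sample complexity linear in the number of actions. We show that this linear dependence fails once control is lost agent by agent.

In **multi-agent reinforcement learning**, joint-action learners [4] pay for the full product of the action sets. Methods that avoid this cost in unstructured games, including robust ones [16], aim at equilibria, which can be far worse than the team optimum. Sun and Wang [17] study online learning against a fixed hidden coalition that overwrites its part of the joint action. In our model the coalition is redrawn at each step and is absent during training. **Robust black-box optimisation** [2] uses a related max-min objective under smoothness assumptions, which we do not make.

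The work closest to our result on failures is on **bandits with mediator feedback** and **causal bandits**, where each arm induces a known distribution over outcomes. Eldowa et al. [6] bound regret by a $\chi^2$ version of capacity, and Lattimore et al. [13] use truncated importance sampling with a similar second-moment quantity. For product channels these quantities in general have a larger exponent than Shannon's. In **information theory** and statistics, it is known that relative entropy governs the approximation of channel outputs [9] and the sample size of importance sampling [3]. Theorem 3 combines these ideas with greedy code construction [7, 1].

Importance sampling does not apply to an attacker, whose response depends on the unknown Q-function. To our knowledge, Theorem 4 gives the first bound exponentially below $A^n$ in that setting. Its proof borrows two standard tools, correlated sampling by exponential clocks [14] and sequential halving [10].

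## 3 Background

A *team MDP* has a finite state set $S$, a discount factor $\gamma\in[0,1)$, and $n$ agents with $A\ge2$ actions each. The joint action space is $X=\{0,\dots,A-1\}^n$. Executing $y\in X$ in state $s$ produces a random common reward $r\in[0,1-\gamma]$ and a next state $s'$, so all values lie in $[0,1]$. The law of $(r,s')$ may depend on $(s,y)$ arbitrarily. The learner has a *simulator* of the undisturbed system, which returns an independent sample of $(r,s')$ for any chosen $(s,y)$.

We write $\|\cdot\|$ for the maximum norm, $d(\cdot,\cdot)$ for Hamming distance, and $\mathrm{Vol}(b,\ell)$ for the size of a Hamming ball of radius $\ell$ in $\{0,\dots,A-1\}^b$. Let
$$h(x)=-x\ln x-(1-x)\ln(1-x)+x\ln(A-1).$$
If $\ell/b\to x\le 1-1/A$, then $\ln \mathrm{Vol}(b,\ell)=b\,h(x)+o(b)$. A set of agents is *$p$-random* if it contains each agent independently with probability $p$.

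A *channel* is a stochastic matrix $W(y|a)$ on $X$. A *code* of size $N$ consists of words $a_1,\dots,a_N$ and disjoint sets $D_1,\dots,D_N\subseteq X$. Its success probability is $\frac1N\sum_j W(D_j|a_j)$. Let $N_W(\tau)$ be the largest size of a code with success probability at least $\tau$. We use the coding theorem with its strong converse [5]: if $W$ is the $n$-fold product of a fixed channel of capacity $C$ nats, then $N_W(\tau)=e^{nC+o(n)}$ for every fixed $\tau\in(0,1)$.

## 4 The Operator $\kappa$ for Large Teams

We begin with an example. Suppose one joint action pays 1 and all others pay 0. Finding it takes about $A^n$ trials. If each agent is disturbed with probability $\varkappa$, however, this action is almost never executed as intended, and the team loses almost nothing by overlooking it. A joint action is robustly good only if many others are good too, which may make it easier to detect. The difficulty lies on the other side: an attacker needs very few bad joint actions, and these can be hidden anywhere.

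### 4.1 Formal Model

An *interference model* assigns to every intended joint action $a$ the law of a random nonempty set $K_a\subseteq X$. At each step the team commits to $a$, the set $K_a$ is drawn afresh, and the worst element of $K_a$ is executed. For $Q:X\to[0,1]$ put
$$\Phi_a(Q)=\mathbb E\min_{y\in K_a}Q(y),\qquad \Phi^\star(Q)=\max_a\Phi_a(Q).$$
The robust TD target is $r+\gamma V^\kappa(s')$, where $V^\kappa(s)=\Phi^\star(Q(s,\cdot))$.

For $v:S\to[0,1]$ let $Q_v(s,y)=\mathbb E[r+\gamma v(s')\mid s,y]$. For a policy $\pi:S\to X$ let
$$(\mathcal Tv)(s)=\Phi^\star(Q_v(s,\cdot)),\qquad (\mathcal T^\pi v)(s)=\Phi_{\pi(s)}(Q_v(s,\cdot)).$$
Each $\Phi_a$ is a non-expansion, so this is a Generalized MDP [18] and both maps are $\gamma$-contractions. Their fixed points are the optimal robust value $V^\star_\kappa$ and the robust value $V^\pi_\kappa$ of $\pi$.

For $\varepsilon\in(0,1)$, the *sample complexity* $T_n$ is the least $T$ for which some learner makes at most $T$ simulator calls and returns $\pi$ with
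$$\mathbb E\|V^\star_\kappa-V^\pi_\kappa\|\le\varepsilon$$
in every team MDP on $S$. As in [12], the learner knows the interference model. We write $\mathrm{poly}$ for a polynomial in $n$, $A$, $|S|$, $1/\varepsilon$ and $1/(1-\gamma)$. Terms $o(n)$ and $o(1)$ refer to $n\to\infty$ with the other parameters fixed.

### 4.2 Examples of Interference Models

**Failures.** Here $K_a=\{y\}$ with $y\sim W(\cdot|a)$ for a channel $W$. This covers stuck actuators, unequal failure rates and correlated outages. Under *random failures*, each agent independently plays a uniform action with probability $\varkappa$.

**Attacks.** For a set $J$ of agents, define the *cube*
$$K(a,J)=\{y: y_i=a_i\text{ for all }i\notin J\}.$$
Here $K_a=K(a,J)$ for a $\varkappa$-random $J$. With $n=1$ we recover the operator of Q($\kappa$), namely $(1-\varkappa)\max Q+\varkappa\min Q$. For several agents we follow the Stackelberg reading stated in [12], in which the attacker moves last. The healthy agents therefore cannot react within the step.

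**Targeted attacks.** The attacker chooses up to $\varkappa n$ agents, so $K_a$ is the Hamming ball of radius $\lfloor\varkappa n\rfloor$ around $a$.

## 5 Theoretical Analysis

We first reduce both upper and lower bounds to questions about reading entries of a single function $Q:X\to[0,1]$. We then treat the three models in turn.

### 5.1 Reduction to a Single Backup

An *$(\eta,\delta)$-backup of cost $M$* is a randomised procedure that reads at most $M$ entries of any given $Q:X\to[0,1]$ and returns $a\in X$ and $v\in[0,1]$. With probability at least $1-\delta$, both $\Phi_a(Q)$ and $v$ must be within $\eta$ of $\Phi^\star(Q)$. The first lemma is the usual analysis of phased Q-learning [11].

**Lemma 1.** *Let $\eta=\varepsilon(1-\gamma)^2/30$. For some $\delta=1/\mathrm{poly}$, an $(\eta,\delta)$-backup of cost $M$ gives $T_n\le M\cdot\mathrm{poly}$.*

*Proof.* Start from $v_0=0$. In phase $t$, for each state $s$, let $\tilde Q(y)$ be the average of $L$ fresh samples of $r+\gamma v_{t-1}(s')$ at $(s,y)$. These samples are drawn only when entry $y$ is first read. Run the backup on $\tilde Q$ and call its output $(\pi_t(s),v_t(s))$.

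For $L=O(\eta^{-2}\ln(2A^n/\delta))$, Hoeffding's inequality gives $\|\tilde Q-Q_{v_{t-1}}(s,\cdot)\|\le\eta$ with probability at least $1-\delta$. Put $\xi=3\eta$. If all these events hold and all backups succeed, then
$$\|v_t-\mathcal Tv_{t-1}\|\le\xi,\qquad \|\mathcal T^{\pi_t}v_{t-1}-\mathcal Tv_{t-1}\|\le\xi .$$
Stop at the first $t$ with $\gamma^{t-1}\le\xi$ and return $\pi=\pi_t$. By contraction, $\Delta=\|v_{t-1}-V^\star_\kappa\|\le2\xi/(1-\gamma)$. Also
$$\|V^\star_\kappa-V^\pi_\kappa\|\le\gamma\Delta+\xi+\gamma\big(\Delta+\|V^\star_\kappa-V^\pi_\kappa\|\big),$$
so the loss is at most $5\xi/(1-\gamma)^2=\varepsilon/2$. With $\delta=\varepsilon/(4t|S|)$, the probability that anything fails is at most $\varepsilon/2$. ∎

For lower bounds, make every state absorbing with reward $(1-\gamma)Q(y)$. A simulator call then reads one entry of $Q$, and playing $a$ has robust value $\Phi_a(Q)$. All our hard instances arise by erasing zeros from a hidden region.

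**Lemma 2.** *Let $Q_0:X\to\{0,1\}$ have independent random entries. Let $c$ be an independent random index with associated set $D_c\subseteq X$. Let $Q_c$ equal 1 on $D_c$ and $Q_0$ elsewhere. Suppose that*

1. *$\Pr[y\in D_c]\le\alpha$ for every $y$,*
2. *$\Pr[Q_0(y)=0]\le\rho$ for every $y$ that lies in some $D_c$.*

*Then, in any interference model, a procedure that reads at most $T$ entries of $Q_c$ returns an action $\hat a$ with*
$$\mathbb E\,\Phi_{\hat a}(Q_c)\le \mathbb E\,\Phi^\star(Q_0)+\alpha+T\alpha\rho .$$

*Proof.* Assume that no entry is read twice. Run the procedure on $Q_0$ with the same internal randomness, and let $a_0$ be its output. This run is independent of $c$. The two runs agree unless this one reads some $y\in D_c$ with $Q_0(y)=0$. Each read has probability at most $\alpha\rho$ of doing so, hence $\Pr[\hat a\ne a_0]\le T\alpha\rho$.

Now condition on $Q_0$, $a_0$ and a draw of $K_{a_0}$. If $K_{a_0}$ contains no zero of $Q_0$, the minima of $Q_0$ and $Q_c$ over it agree. Otherwise fix one such zero. The minima can differ only if it lies in $D_c$. Thus $\mathbb E\,\Phi_{a_0}(Q_c)\le\mathbb E\,\Phi_{a_0}(Q_0)+\alpha$. ∎

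### 5.2 Learning under Failures

**Theorem 3.** *For every failure channel $W$ and every $\tau\in(\varepsilon,1)$,*
$$(\tau-\varepsilon)N_W(\tau)-1\;\le\;T_n\;\le\;N_W\!\big(\varepsilon(1-\gamma)^2/120\big)\cdot\mathrm{poly}.$$
*If the agents fail independently through a channel of capacity $C$, then $T_n=e^{nC+o(n)}$. For random failures, $C=\ln A-h(\varkappa(1-1/A))$.*

*Proof of the lower bound.* Take a code of size $N=N_W(\tau)$. Apply Lemma 2 with $Q_0=0$, a uniform index $c$, the decoding sets $D_c$, $\alpha=1/N$ and $\rho=1$. Since $\mathbb E\,\Phi^\star(Q_c)\ge\tau$, we obtain $\tau-\varepsilon\le(T_n+1)/N$. ∎

*Proof of the upper bound.* We build a backup for Lemma 1, now with $\tau=\eta/4$. Start with the function $f=0$ on $X$. While some $a$ satisfies
$$\sum_y\big(W(y|a)-f(y)\big)^+\ge\tau,$$
select it and replace $f$ by $\max(f,W(\cdot|a))$.

After $j$ selections, the mass $F=\sum_yf(y)$ satisfies $j\tau\le F\le j$. Maximum-likelihood decoding of the selected words has success probability $F/j\ge\tau$. So the process stops with $F\le j\le N_W(\tau)$.

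Draw $y$ from $f/F$ and read $Q(y)$. For every $a$, the variable
$$F\,Q(y)\,\frac{\min(W(y|a),f(y))}{f(y)}$$
lies in $[0,F]$ and has mean in $[\Phi_a(Q)-\tau,\Phi_a(Q)]$. Its variance is therefore at most $F$. By Bernstein's inequality, $O(F\tau^{-2}\ln(2A^n/\delta))$ draws estimate every $\Phi_a(Q)$ within $2\tau$, with probability at least $1-\delta$. Return the action with the largest estimate, together with that estimate clipped to $[0,1]$. Both errors are at most $4\tau=\eta$.

The statement on independent failures follows from the coding theorem. Random failures form the $A$-ary symmetric channel with error probability $\varkappa(1-1/A)$. ∎

### 5.3 Learning under Attacks

Define
$$g(\mu)=A^{-\mu}\Big(1+\frac{A(A-1)^2\mu^2}{(1-\mu)^2}\Big)$$
and the two exponents
$$E^-(\varkappa)=(1-\varkappa)\ln A+\max_{0\le\theta\le1-1/A}\big[2\varkappa h(\theta)-h(\theta\varkappa)\big],$$
$$E^+(\varkappa)=\ln A+\inf_{0<\mu\le\varkappa}\ln\Big(1-\frac{1-\varkappa}{1-\mu}\big(1-g(\mu)\big)\Big).$$

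**Theorem 4.** *Under attacks, for every $A\ge2$ and all $\varkappa,\varepsilon\in(0,1)$,*
$$e^{nE^-(\varkappa)-o(n)}\le T_n\le e^{nE^+(\varkappa)+o(n)}.$$
*With constants depending only on $A$:*

1. *both $\ln A-E^-(\varkappa)$ and $\ln A-E^+(\varkappa)$ are $\Theta(\varkappa(1-\varkappa))$ on $(0,1)$;*
2. *as $\varkappa\to0$, both exponents equal $(1-\varkappa)\ln A+\Theta(\varkappa^2)$.*

Scanning one cube through every joint action reads the whole table. We avoid this in two ways. We correlate the imagined attacks on different joint actions so that their cubes overlap heavily. We also skip entries that are close to few candidate actions. Since a cube has only one worst entry, the skipped entries rarely matter, whatever $Q$ is.

**Lemma 5.** *Let $0<\mu\le\varkappa<1$, $\lambda=(1-\varkappa)/(1-\mu)$ and $\tau\in(0,1)$. For every distribution $\nu$ on $X$ there are a random set $Z\subseteq X$ and random sets of agents $J(a)$, $a\in X$, on one probability space, such that:*

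1. *each $J(a)$ is $\varkappa$-random;*
2. *for every $Q$ and an independent $a\sim\nu$, with probability at least $1-3\tau$ the set $Z$ contains a minimiser of $Q$ over $K(a,J(a))$;*
3. *$\mathbb E|Z|\le(n+1)\,\tau^{-1}\ln(1/\tau)\,A^{\,n+\sqrt{n\ln(1/\tau)}}\,\big(1-\lambda+\lambda g(\mu)\big)^n$.*

*Proof.* Suppose first that $\mu=\varkappa$, so $\lambda=1$. Put
$$q=\frac{\mu}{1-\mu},\qquad \beta=(A-1)q,\qquad k=\mu n-\sqrt{n\ln(1/\tau)}.$$

*Correlating the attacks.* For $z,a\in X$, let $L(z|a)$ be the product over agents $i$ of $\mu$ if $z_i=a_i$, and of $(1-\mu)/(A-1)$ otherwise. This is a probability distribution in $z$. Give every $z$ an independent exponential variable $e_z$ of mean 1, and set
$$t(a)=\min_z\frac{e_z}{L(z|a)}.$$
Then $t(a)$ is exponential with mean 1, and the minimiser $z(a)$ has law $L(\cdot|a)$. Hence $J(a)=\{i:z(a)_i=a_i\}$ is $\mu$-random.

Let $y\in K(a,J(a))$ and $j=d(a,y)$. At the $j$ agents where $y$ differs from $a$, the word $z(a)$ agrees with $a$ and not with $y$. So $L(z(a)|y)=\beta^{-j}L(z(a)|a)$, which gives
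$$t(y)\le\beta^{j}\,t(a).\tag{1}$$

*Choosing the entries.* Let $w_j(y)=\nu\{a:d(a,y)=j\}$. Call $y$ *$j$-popular* if
$$w_j(y)\,q^j A^{\,n-k+j}\ge\frac{\tau}{n+1}.$$
Let $Z$ consist of all $y$ that, for some $j\in\{0,\dots,n\}$, are $j$-popular and satisfy $t(y)\le\beta^j\ln(1/\tau)$.

Since $\sum_yw_j(y)=\binom nj(A-1)^j$, the number of $j$-popular entries is at most
$$\frac{n+1}{\tau}A^{n-k}\binom nj\big(A(A-1)q\big)^j.$$
Each passes the test on $t(y)$ with probability at most $\beta^j\ln(1/\tau)$. Summing over $j$,
$$\mathbb E|Z|\le\frac{n+1}{\tau}\ln(1/\tau)\,A^{n-k}\big(1+A(A-1)^2q^2\big)^n,$$
which is claim 3.

*The worst entry is usually popular.* Order $X$ by increasing $Q$, breaking ties in a fixed way. For a $\mu$-random $J$ and any real $x$, let
$$m_x(y)=\Pr\big[\,|J|\ge x\text{ and }y\text{ is first in }K(y,J)\big].$$
For fixed $J$, the cubes partition $X$ into $A^{n-|J|}$ parts, each with one first element. Therefore
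$$\sum_ym_x(y)\le A^{n-x}.\tag{2}$$

Fix $a$ and $y$, and let $P$ be the set of $j$ agents where they differ. Suppose that $|J|\ge k$ and that $y$ is first in $K(a,J)$. Then $P\subseteq J$, the set $J'=J\setminus P$ has at least $k-j$ elements, and $y$ is first in $K(y,J')\subseteq K(a,J)$. The map $J\mapsto J'$ is injective on supersets of $P$, and $\Pr(J)=q^j\Pr(J')$. Hence
$$\Pr\big[\,|J|\ge k\text{ and }y\text{ is first in }K(a,J)\big]\le q^j\,m_{k-j}(y).$$

Now draw $a\sim\nu$ and let $Y$ be the first element of $K(a,J(a))$. By (2), the probability that $|J(a)|\ge k$ and $Y$ is not $d(a,Y)$-popular is at most
$$\sum_{j=0}^n\ \sum_{y\text{ not }j\text{-popular}}w_j(y)\,q^j\,m_{k-j}(y)\le\sum_{j=0}^n\frac{\tau}{n+1}=\tau .$$
Also $\Pr[|J(a)|<k]\le\tau$ by Hoeffding's inequality, and $\Pr[t(a)>\ln(1/\tau)]=\tau$. Outside these three events, (1) shows that $Y\in Z$. This proves claim 2.

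*The case $\mu<\varkappa$.* Draw a $(1-\lambda)$-random set $J_0$. Apply the construction above, with rate $\mu$, to the $n'$ remaining agents and the marginal of $\nu$ on them. This gives $Z'$ and sets $J'(a)$. Let $Z$ contain every extension of an element of $Z'$, and let $J(a)=J_0\cup J'(a)$.

Each agent independently avoids $J(a)$ with probability $\lambda(1-\mu)=1-\varkappa$, which proves claim 1. Claim 2 follows from the first case, applied to the function obtained by minimising $Q$ over the actions of $J_0$. Claim 3 follows from $|Z|=A^{n-n'}|Z'|$ and $\mathbb E\,g(\mu)^{n'}=(1-\lambda+\lambda g(\mu))^n$. ∎

*Proof of the upper bound in Theorem 4.* Fix $\mu$. We build a backup for Lemma 1, with $\tau=\eta/19$, and omit $Q$ from the notation $\Phi$.

A *survey* for $\nu$ draws the objects of Lemma 5 and reads $Q$ on $Z$. For every $a$ it reports the minimum of $Q$ over $Z\cap K(a,J(a))$, or 1 if this set is empty. Let $\Psi(a)$ be the expected report. Claims 1 and 2 give
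$$\Psi(a)\ge\Phi_a\ \text{ for all }a,\qquad \mathbb E_{a\sim\nu}[\Psi(a)-\Phi_a]\le3\tau.\tag{3}$$
The average $\hat\Psi$ of $O(\tau^{-2}\ln(2A^n/\delta'))$ independent surveys satisfies $\|\hat\Psi-\Psi\|\le\tau$ with probability at least $1-\delta'$. Assume that this holds each time $\hat\Psi$ is computed.

Start with $C_0=X$. While $|C_i|>1$, do the following:

1. Compute $\hat\Psi$ for the uniform distribution on $C_i$.
2. Let $C_{i+1}$ be the $\lceil|C_i|/2\rceil$ elements of $C_i$ with the largest $\hat\Psi$.
3. Add $\lceil\log_2(1/\delta')\rceil$ independent uniform elements of $C_{i+1}$ to a shortlist.

There are at most $\lceil n\log_2A\rceil$ rounds. Let $a^\star$ attain $\Phi^\star$. If it is never dropped, it is shortlisted in the last round. If it is dropped in round $i$, every $a\in C_{i+1}$ has $\Psi(a)\ge\Phi^\star-2\tau$. By (3) and Markov's inequality, at most a quarter of $C_i$ has $\Psi(a)-\Phi_a>12\tau$. So at least half of $C_{i+1}$ has $\Phi_a\ge\Phi^\star-14\tau$, and one such action is shortlisted with probability at least $1-\delta'$.

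Finally, for each shortlisted $a$, compute $\hat\Psi(a)$ with $\nu$ the point mass at $a$. By (3) it lies in $[\Phi_a-\tau,\Phi_a+4\tau]$. Return the largest of these estimates, $v$, and its action $\hat a$. Then $\Phi^\star-15\tau\le v\le\Phi^\star+4\tau$ and $\Phi_{\hat a}\ge\Phi^\star-19\tau$.

Some $\delta'=1/\mathrm{poly}$ makes the total failure probability at most $\delta/2$, and the number of surveys is then $\mathrm{poly}$. Abort if the number of reads exceeds $2/\delta$ times the bound on its expectation given by claim 3. This adds at most $\delta/2$ to the failure probability. Lemma 1 and the infimum over $\mu$ complete the proof. ∎

The lower bound needs two mechanisms. The first forces the team to play close to a codeword of a code of our choosing, by checking the blocks of agents that the attacker happens to miss. The second surrounds every codeword with sparse, well-hidden catastrophes, which we then remove around one of them.

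*Proof of the lower bound in Theorem 4.* Fix $\theta\in[0,1-1/A]$ and put
$$H=\varkappa h(\theta),\qquad R=(1-\varkappa)\ln A+H-h(\theta\varkappa).$$
We must prove the exponent $R+H$. By concavity of $h$, the quantity $R$ is nonincreasing in $\theta$. It is positive at $\theta=1-1/A$, so $R>0$. Also $R+h(\theta\varkappa)\le\ln A$.

Fix $\sigma\in(0,R/2)$. Choose a small $\zeta>0$ and set $\omega=(2+3\ln A)\zeta$. Then choose a large block length $b$. We make these choices so that
$$\frac{\ln3}{b}+2\omega<\sigma(\sqrt\zeta-3\zeta).\tag{4}$$

*Step 1: a code for one block.* Let $\ell=\lfloor\theta\varkappa b\rfloor$, and let $B(x)$ be the ball of radius $\ell$ around a word $x$ of length $b$. Draw a list of $N=\lceil e^{b(R-2\sigma)}\rceil$ codewords, independently and uniformly among words whose coordinates sum to $0$ modulo $A$. Let $\mathcal Y$ be the union of their balls. For a codeword $x$ and a subset $I$ of the block, call $(x,I)$ *typical* if
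$$e^{b(H-\zeta)}\le|K(x,I)\cap B(x)|\le e^{b(H+\zeta)},\tag{5}$$
$$|K(x,I)\cap(\mathcal Y\setminus B(x))|\le e^{b(H-\sigma)}.\tag{6}$$
For large $b$, some list has the following two properties.

- (a) Every word lies in the balls of at most $b$ list entries.
- (b) A uniform list entry and a $\varkappa$-random $I$ are typical with probability at least $1-\zeta$.

For (a), the number of balls containing a given word is binomial with mean at most $N\,\mathrm{Vol}(b,\ell)A^{1-b}\le e^{-\sigma b}$. It reaches $b$ with probability at most $e^{-\sigma b^2}$, and there are only $A^b$ words.

For (b), we have $\big||I|-\varkappa b\big|\le b^{2/3}$ with probability tending to 1. In that case the count in (5) is $\mathrm{Vol}(|I|,\ell)=e^{bH+o(b)}$. The count in (6) has expectation, over the other codewords, at most
$$A^{|I|}\,N\,\mathrm{Vol}(b,\ell)\,A^{1-b}=e^{b(H-2\sigma)+o(b)}.$$
By Markov's inequality, the probability of an atypical pair, averaged over lists, tends to 0. So most lists satisfy both properties, and we fix one. Note that (5) depends only on $I$.

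*Step 2: the instance.* Agents on which $Q$ does not depend cannot lower $T_n$, so assume $n=mb$ and split the agents into $m$ blocks. Let $u=(1-\varkappa)^b$, the probability that the attacker misses a given block entirely. Define
$$G=\{y:\text{fewer than }(1-\zeta/2)um\text{ blocks of }y\text{ are codewords}\},$$
$$U=\{y\notin G:\text{at least }(1-\zeta)m\text{ blocks of }y\text{ lie in }\mathcal Y\}.$$
Set $Q_0=0$ on $G$. On $U$, set each entry to 0 independently with probability $\rho=\min(1,e^{-n(H-\omega)})$. All other entries are 1.

Let $c$ be a joint action whose blocks are independent uniform list entries. Call a block of $y$ *near* if it is within distance $\ell$ of the corresponding block of $c$. Let
$$D_c=\{y\notin G:\text{at least }(1-\sqrt\zeta)m\text{ blocks of }y\text{ are near}\}.$$
By (a), Lemma 2 applies with this $\rho$ and with $\alpha=2^m(b/N)^{(1-\sqrt\zeta)m}$. For large $b$, this $\alpha$ tends to 0 as $m\to\infty$.

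*Step 3: $\mathbb E\,\Phi^\star(Q_0)=o(1)$.* Suppose that fewer than $(1-\zeta)m$ blocks of $a$ are codewords. The attacker can give every block that it touches a nonzero sum. The remaining codeword blocks are those it missed. Their number is binomial with mean below $(1-\zeta)um$. By Hoeffding's inequality, the attacker reaches $G$ with probability $1-o(1)$, uniformly in $a$.

Suppose instead that at least $(1-\zeta)m$ blocks of $a$ are codewords. With probability $1-o(1)$, the attacked set $J$ violates (5) in at most $2\zeta m$ blocks. For such $J$, moving the codeword blocks within their own balls produces at least
$$\max\big(1,\ e^{n(H-\zeta-3\zeta\ln A)}\big)$$
points of $K(a,J)\cap(G\cup U)$. The probability that none is a zero of $Q_0$ is at most $\exp(-e^{\zeta n})$. A union bound over the at most $(2A)^n$ pairs $(a,J)$ completes the step.

*Step 4: $\mathbb E\,\Phi_c(Q_c)=1-o(1)$.* With probability $1-o(1)$ over $c$ and $J$, the attacker misses at least $(1-\zeta/2)um$ blocks, and at most $2\zeta m$ blocks are atypical. Then $K(c,J)$ avoids $G$, so any zero of $Q_c$ in it lies in $U\setminus D_c$.

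Classify the blocks of such a point as near, *foreign* (in $\mathcal Y$ but not near), or outside $\mathcal Y$. More than $\sqrt\zeta\,m$ blocks are not near, and at most $3\zeta m$ are atypical or outside $\mathcal Y$. So at least $(\sqrt\zeta-3\zeta)m$ blocks are typical and foreign.

There are at most $3^m$ classifications. Use (5) for typical near blocks, (6) for typical foreign blocks, and the bound $A^b$ for the rest. This gives
$$|K(c,J)\cap(U\setminus D_c)|\le3^m\exp\Big(n\big[H+\zeta+3\zeta\ln A-\sigma(\sqrt\zeta-3\zeta)\big]\Big).$$
Each of these points is a zero with probability $\rho\le e^{-n(H-\omega)}$. By (4), the expected number of zeros tends to 0.

*Step 5: conclusion.* Lemma 2 now gives $1-\varepsilon-o(1)\le T_n\alpha\rho$. Hence
$$\liminf_n\frac{\ln T_n}{n}\ge(1-\sqrt\zeta)(R-2\sigma)+H-\omega-\frac{\ln(2b)}{b}.$$
Let $b\to\infty$, then $\zeta\to0$, then $\sigma\to0$, and maximise over $\theta$. ∎

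*Proof of statements 1 and 2 in Theorem 4.* The choices $\theta=0$ and $\theta=1-1/A$ give $E^-(\varkappa)\ge\max(\varkappa,1-\varkappa)\ln A$. Since $g(\mu)=1-\mu\ln A+O(\mu^2)$, there is $\mu_A>0$ with $g(\mu)\le1-\frac12\mu\ln A$ for $\mu\le\mu_A$. Taking $\mu=\min(\varkappa,\mu_A)$ gives
$$\ln A-E^+(\varkappa)\ge\tfrac12(1-\varkappa)\min(\varkappa,\mu_A)\ln A.$$
The bounds on $T_n$ imply $E^-\le E^+$, and statement 1 follows.

For statement 2, take $\theta=(A-1)\varkappa$ and $\mu=\varkappa$. Using $h(x)=x\ln\frac{A-1}{x}+x+O(x^2)$, we obtain
$$(A-1)\varkappa^2-O(\varkappa^3)\le E^\pm(\varkappa)-(1-\varkappa)\ln A\le A(A-1)^2\varkappa^2+O(\varkappa^3).$$
∎

### 5.4 Learning under Targeted Attacks

The randomness of the captured set is essential. The next result includes the undisturbed case $\varkappa=0$.

**Theorem 6.** *Under targeted attacks with $0\le\varkappa<1-1/A$,*
$$(1-\varepsilon-o(1))\frac{A^n}{2n\ln A}\le T_n\le A^n\cdot\mathrm{poly}.$$

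*Proof.* For the upper bound, use Lemma 1 with the backup that reads every entry.

For the lower bound, let $M=\mathrm{Vol}(n,\lfloor\varkappa n\rfloor)$. Make each entry of $Q_0$ zero independently with probability $\rho=\min(1,2n\ln A/M)$. Every ball $K_a$ contains a zero except with total probability at most $A^{-n}$, so $\mathbb E\,\Phi^\star(Q_0)=o(1)$. Let $c$ be uniform in $X$ and $D_c=K_c$. Then $\Phi_c(Q_c)=1$, $\alpha=M/A^n=o(1)$ and $\alpha\rho\le2n\ln A/A^n$. Lemma 2 gives the claim. ∎

## 6 Numerical Results

Table 1 evaluates the exponents for binary actions, up to the rate $\varkappa=0.1$ used in most experiments of [12]. The entries are values of the formulas in Section 5, not measurements.

| $\varkappa$ | Random failures | Attacks, lower bound | Attacks, upper bound | Targeted or no interference |
|---|---|---|---|---|
| 0.01 | 0.9546 | 0.9901 | 0.9903 | 1 |
| 0.05 | 0.8313 | 0.9534 | 0.9580 | 1 |
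| 0.10 | 0.7136 | 0.9132 | 0.9352 | 1 |

*Table 1: Exponents in bits per agent for $A=2$. An entry $x$ stands for $2^{xn+o(n)}$ samples. The upper bound uses $\mu=\varkappa$.*

The three models differ in order of magnitude as events become rare. The saving per agent is of order $\varkappa\ln(1/\varkappa)$ for random failures, of order $\varkappa$ for attacks, and zero for targeted attacks.

## 7 Discussion and Conclusion

We showed that the $\kappa$-operator lowers the exponential cost of joint-action learning. Under failures, the cost is the number of joint actions that remain distinguishable after execution. Under rare attacks it is, to first order in the exponent, the number that remain distinguishable after the captured agents' actions are erased. A team can thus become near-optimally robust against an attacker who knows the whole Q-table, while trying only an exponentially small fraction of that table itself. The lower bounds show that robustness alone cannot remove the exponential dependence under attacks. Doing so requires structure in the task.

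Several questions remain open. Our bounds for attacks agree to first order and give the order of the second term, but they do not determine the exponent at a fixed $\varkappa$. We count samples only, and our backups still compute over all of $X$. Finally, we assume a simulator and a known interference model. It would be useful to obtain the same exponents from a single stream of experience, and to combine them with factored value functions, where the exponent would apply to small groups of interacting agents.
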